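# A short proof of the sure screening property of rank correlation screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust rank correlation screening (RRCS) reduces an ultra-high dimensional regression by keeping the predictors whose Kendall $\tau$ with the response is large in magnitude. Li, Peng, Zhang and Zhu (2012) showed that it has the sure screening property under second moments, given either a symmetric mixture condition or a normal copula condition. This paper gives a short, self-contained proof under both conditions, for linear and transformation models. The proof has three features. First, the comparison between the Kendall $\tau$ and the Pearson correlation is reduced to one Cauchy–Schwarz inequality for the slope through two observations. Second, the copula case follows from the same comparison, without the arcsine formula or the maximal correlation theorem. Last, all constants are explicit and the bounds hold in finite samples.

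## 1. Introduction

When predictors far outnumber observations, it is common to discard most of them by a marginal criterion before fitting a model. Fan and Lv (2008) used the Pearson correlation for this purpose, and Fan and Song (2010) used the marginal likelihood. Both analyses need light tails. Li, Peng, Zhang and Zhu (2012), abbreviated LPZZ below, used the Kendall $\tau$. Their main result, Theorem 2, says that all significant predictors are then retained with overwhelming probability, even if the predictors have only second moments. Song, Lu, Ma and Jeng (2014) later studied rank screening for censored responses.

The sample Kendall $\tau$ is a bounded U-statistic, so its concentration is routine [Hoeffding (1963)]. The difficulty is at the population level. The signal is assumed to be visible to the Pearson correlation $\rho$, and one must deduce $|\tau|\ge c|\rho|$ uniformly over the significant predictors. This is the content of Theorem 1 and Proposition 1 of LPZZ.

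The closest earlier work is the original proof, in the supplement to LPZZ, and we know of no later simplification. Under the mixture condition, it applies Gauss's inequality for unimodal distributions conditionally on the predictor difference, and then controls the resulting conditional variance by truncation. (We did not have the supplement at hand and give this description from memory. Nothing below depends on it.) Under the copula condition, as their main text explains, LPZZ combine the formula $\tau=(2/\pi)\arcsin\theta$ with the fact that $|\theta|$ is the maximal correlation [Klaassen and Wellner (1997)]. That fact is itself proved by orthogonal expansions [Lancaster (1957)] or by tensorization and the central limit theorem [Chang and Chen (2024)].

We use none of these tools. Dividing the residual difference by the predictor difference gives a single random variable, the error of a pairwise slope. Unimodality is preserved under this division, so the conditioning disappears at once, and one Cauchy–Schwarz inequality finishes the comparison. The copula case is then reduced to this comparison by Bessel's inequality, which also bounds the size of the selected model.

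The individual devices are classical. The link between the Kendall $\tau$ and pairwise slopes underlies the Theil–Sen estimator [Sen (1968)]. The use of residual symmetry is due to LPZZ. Cauchy–Schwarz with a quadratic weight is familiar from Hardy's (1936) proof of Carlson's inequality. Our use of Bessel's inequality is essentially the one-summand case of the inequality of Dembo, Kagan and Shepp (2001). The concentration argument is Hoeffding's and is included for completeness.

Section 2 states the basic inequality and recalls the screening method. Section 3 states the sure screening results, numbered as in LPZZ. Section 4 contains concluding remarks, and the Appendix contains the proofs.

## 2. Rank correlation and the screening method

### 2.1. The Kendall $\tau$, pairwise slopes and the Pearson correlation

Let $X$ and $Y$ have continuous distributions, mean zero, variance one and correlation $\rho$. For an independent copy $(X',Y')$, put $\Delta X=X-X'$ and $\Delta Y=Y-Y'$. The population Kendall $\tau$ is the expected sign of the slope through the two points:

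$$
\tau=\mathrm E\{\operatorname{sgn}(\Delta X)\operatorname{sgn}(\Delta Y)\}=\mathrm E\operatorname{sgn}(\Delta Y/\Delta X). \tag{2.1}
$$

Symmetry always means symmetry about zero. A distribution is *symmetric unimodal* if, apart from a possible atom at zero, it has an even density that is nonincreasing on $(0,\infty)$.

We say that $(X,Y)$ satisfies the *mixture condition* with constant $\pi^*\in(0,1]$ if the conditional distribution of $\Delta Y-\rho\Delta X$ given $\Delta X$ is

$$
\pi_0F_0+(1-\pi_0)F_1,\qquad \pi^*\le\pi_0\le 1, \tag{2.2}
$$

where $F_0$ is symmetric unimodal and $F_1$ is symmetric. Each of $\pi_0$, $F_0$ and $F_1$ may depend on $\Delta X$.

**Lemma 1.** *Under the mixture condition, $\tau=0$ when $\rho=0$, and in all cases*

$$
|\tau|\ge\frac{(\pi^*\,\mathrm E|X|)^2}{12}\,|\rho|.
$$

### 2.2. Screening by rank correlation

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X=(X_1,\dots,X_p)^T$ and $n,p\ge2$. Each $X_k$ has mean zero and variance one, and $\Sigma=\operatorname{Cov}(\mathbf X)$. The two models are

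$$
Y=\mathbf X^T\boldsymbol\beta+\varepsilon \tag{2.3}
$$

with $\mathrm EY=0$ and $\mathrm EY^2=1$, and

$$
H(Y)=\mathbf X^T\boldsymbol\beta+\varepsilon \tag{2.4}
$$

with $H$ unknown and strictly increasing and $H(Y)$ of finite variance. For a threshold $\gamma_n$, RRCS computes

$$
\omega_k=\frac1{n(n-1)}\sum_{i\ne j}I(X_{ik}<X_{jk})I(Y_i<Y_j)-\frac14
$$

and selects $\widehat{\mathcal M}_{\gamma_n}=\{k:|\omega_k|>\gamma_n\}$.

We take the marginal distributions to be continuous, so that $4\mathrm E(\omega_k)$ is the Kendall $\tau$ of $(X_k,Y)$. LPZZ assume this implicitly when they identify $\omega_k$ with a quarter of the sample Kendall $\tau$. Remark 3 shows that their theorem fails without it.

## 3. Sure screening properties

Let $\mathcal M_*=\{k:\beta_k\ne0\}$. Write $\rho_k=\operatorname{corr}(X_k,Y)$ for model (2.3) and $\rho_k=\operatorname{corr}(X_k,H(Y))$ for model (2.4). The conditions are those of LPZZ.

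*Marginal conditions.* For model (2.3):

- **(M1)** For $k\notin\mathcal M_*$, the conditional distribution of $\Delta Y$ given $\Delta X_k$ is symmetric.
- **(M2)** For $k\in\mathcal M_*$, the pair $(X_k,Y)$ satisfies the mixture condition with a fixed constant $\pi^*$.

For model (2.4), conditions **(M1′)** and **(M2′)** are the same with $\Delta H(Y)$ in place of $\Delta Y$.

*Regularity conditions.* Fix $0<\kappa<1/2$.

- **(C1)** $p=O(\exp(n^\delta))$ for some $0<\delta<1-2\kappa$.
- **(C2)** $\min_{k\in\mathcal M_*}\mathrm E|X_k|\ge c_{\mathcal M_*}$ for a fixed constant $c_{\mathcal M_*}>0$.
- **(C3)** $\mathbf X$ and $\varepsilon$ are independent.

**Remark 1.** Condition (C3) is never used below. Condition (C1) serves only to make the error probabilities in Theorems 2 and 3 tend to zero. We therefore omit both from the statements.

**Theorem 1.** *Assume (C2), together with (M1) and (M2) for model (2.3), or (M1′) and (M2′) for model (2.4). Then:*

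*(i) $\mathrm E(\omega_k)=0$ if and only if $\rho_k=0$.*

*(ii) If $|\rho_k|>c_1n^{-\kappa}$ for all $k\in\mathcal M_*$, where $c_1>0$, then*

$$
\min_{k\in\mathcal M_*}|\mathrm E(\omega_k)|>c_2n^{-\kappa},\qquad c_2=c_1(\pi^*c_{\mathcal M_*})^2/48.
$$

**Remark 2.** The square of $\mathrm E|X|$ in Lemma 1 cannot be replaced by a lower power. Let $(S,T)$ equal $(q^{-1/2},q^{-1/2})$ with probability $q$, and $(q,1)$ otherwise. Let $N,N'$ be independent standard normals, independent of $(S,T)$. Take $X$ and $Y$ to be the standardized versions of $SN$ and $SN+TN'$. Given $\Delta X$, the residual difference is a mixture of centered normals, so (2.2) holds with $\pi^*=1$. As $q\to0$, we have $\rho\to1/\sqrt3$ and $\mathrm E|X|\asymp\sqrt q$, whereas $0\le\tau\le2q+\mathbb P(|N'|<q|N|)\le3q$.

*Normal copula condition.* A pair with continuous marginals has a bivariate normal copula if it is distributed as $(f(U),g(V))$, where $f$ and $g$ are strictly increasing and $(U,V)$ is standard bivariate normal with some correlation $\theta$.

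**Proposition 1.** *Assume (M1) for model (2.3), or (M1′) for model (2.4). Suppose that $(X_k,Y)$ has a bivariate normal copula for every $k\in\mathcal M_*$. Then both conclusions of Theorem 1 hold, with $c_2=c_1/108$.*

LPZZ print the copula hypothesis inside part (ii). We read it as applying to both parts, since (M1) says nothing about indices in $\mathcal M_*$.

*Sure screening.* The main theorem is as follows.

**Theorem 2.** *Assume the conditions of Theorem 1 or Proposition 1, for either model. For every $c_3>0$ there is a constant $c_4>0$ such that*

$$
\mathbb P\Big(\max_{1\le k\le p}|\omega_k-\mathrm E(\omega_k)|\ge c_3n^{-\kappa}\Big)\le p\exp(-c_4n^{1-2\kappa}). \tag{3.1}
$$

*If also $|\rho_k|>c_1n^{-\kappa}$ for all $k\in\mathcal M_*$, and $\gamma_n=c_5n^{-\kappa}$ with $c_5\le c_2/2$, then*

$$
\mathbb P(\mathcal M_*\subset\widehat{\mathcal M}_{\gamma_n})\ge1-2|\mathcal M_*|\exp(-c_4n^{1-2\kappa}). \tag{3.2}
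$$

*One may take $c_4=c_3^2$ in (3.1) and $c_4=c_2^2/2$ in (3.2), or their minimum in both.*

**Remark 3.** Continuity cannot simply be dropped. Let $X_1$ be standardized and uniform on three points. Let $X_2,\dots,X_p,N$ be standard normal, with all these variables independent. Put $Y=bX_1+\sqrt{1-b^2}\,N$. Conditions (M1), (M2), (C2) and (C3) hold for $0<b<1$. As $b$ runs from $0$ to $1$, $\mathrm E(\omega_1)$ moves continuously from $-1/12$ to $1/12$, so it vanishes at some $b=\rho_1>0$. For this $b$ and any $c_5>0$, inequality (A.4) below, which allows ties, gives $\mathbb P(1\in\widehat{\mathcal M}_{\gamma_n})\to0$.

The size of the selected model is controlled as well.

**Theorem 3.** *Assume the conditions of Theorem 1 or Proposition 1, for either model, and let $|\rho_k|>c_1n^{-\kappa}$ for all $k\in\mathcal M_*$. For $\gamma_n=c_5n^{-\kappa}$ with any $c_5>0$,*

$$
\mathbb P\big(|\widehat{\mathcal M}_{\gamma_n}|\le c_1^{-2}n^{2\kappa}\lambda_{\max}(\Sigma)\big)\ge1-p\exp(-c_5^2n^{1-2\kappa}).
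$$

## 4. Concluding remarks

The sure screening property of RRCS comes down to a fact about the slope through two observations. By symmetry, $|\tau|$ bounds the probability that this slope lies strictly between $0$ and $2\rho$. By unimodality, it then bounds the mass that the unimodal component gives to any interval of the same length. Second moments and (C2) keep that component from spreading too thinly, so $|\tau|/|\rho|$ cannot be small.

Unimodality enters only through this comparison of intervals. Remark 4 in the Appendix uses this to treat residuals that are independent of the predictor and have an arbitrary shape.

## Appendix: Proofs of theorems

**Proof of Lemma 1.** Put $D=\Delta X$, $Z=\Delta Y-\rho D$, $R=Z/D$ and $r=|\rho|$. The slope in (2.1) is $\rho+R$, and $R$ is symmetric by (2.2). Hence

$$
2\tau=\mathrm E\{\operatorname{sgn}(\rho+R)+\operatorname{sgn}(\rho-R)\}.
$$

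This is zero if $\rho=0$, so let $\rho\neq0$. The expression in braces never has the sign opposite to $\rho$, and it equals $2\operatorname{sgn}\rho$ when $|R|<r$. Thus $\mathbb P(|R|<r)\le|\tau|$.

Let $\nu(dx,dz)=\pi^*\,\mathbb P(D\in dx)\,F_0(dz\mid x)$. By (2.2), the measure $\nu$ is at most the distribution of $(D,Z)$. Under $\nu$ and given $D$, the ratio $R$ is symmetric unimodal. Integrating over $D$, we get

$$
\nu\{jr\le|R|<(j+1)r\}\le\nu\{|R|<r\}\le|\tau|,\qquad j=0,1,2,\dots. \tag{A.1}
$$

Now $D^2=(D^2+Z^2)/(1+R^2)$ and $\mathrm E(D^2+Z^2)=4-2\rho^2\le4$. So the Cauchy–Schwarz inequality and (A.1) give

$$
(\pi^*\mathrm E|D|)^2=\Big(\int|D|\,d\nu\Big)^2\le\int(D^2+Z^2)\,d\nu\int\frac{d\nu}{1+R^2}\le4\sum_{j\ge0}\frac{|\tau|}{1+j^2r^2}\le\frac{12|\tau|}{r}. \tag{A.2}
$$

The last step uses $1+\int_0^\infty(1+r^2x^2)^{-1}dx=1+\pi/(2r)\le3/r$. Finally, $\mathrm E|D|\ge\mathrm E|X-\mathrm EX'|=\mathrm E|X|$ by Jensen's inequality. ∎

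**Reduction to one model.** In model (2.4), replace $Y$ by the standardized version of $H(Y)$. This changes neither $\omega_k$, $\rho_k$ nor the copulas, and it turns (M1′) into (M1). It also turns (M2′) into (M2). Indeed, with $\sigma^2=\operatorname{Var}H(Y)$, the symmetry in (M2′) gives

$$
0=\mathrm E[\Delta X_k\{\Delta H(Y)-\rho_k\Delta X_k\}]=2\rho_k(\sigma-1).
$$

So either $\sigma=1$, or $\rho_k=0$ and rescaling preserves (2.2). From now on, $Y$ is standardized and $\rho_k=\mathrm E(X_kY)$.

**Proof of Theorem 1.** For $k\notin\mathcal M_*$, condition (M1) makes $\Delta X_k\Delta Y$ symmetric. Its mean $2\rho_k$ and its expected sign $4\mathrm E(\omega_k)$ therefore both vanish. For $k\in\mathcal M_*$, both assertions follow from Lemma 1 and (C2). ∎

We shall use Bessel's inequality twice, in the following form. Let $\mathbf W$ be a centered random vector with covariance matrix $\Gamma$, let $\mathrm EG^2=1$, and put $a=\mathrm E(\mathbf WG)$. Then $\|a\|^4=\{\mathrm E(a^T\mathbf W\,G)\}^2\le a^T\Gamma a$, so

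$$
\|a\|^2\le\lambda_{\max}(\Gamma). \tag{A.3}
$$

**Proof of Proposition 1.** Indices outside $\mathcal M_*$ were treated above. Fix $k\in\mathcal M_*$ and represent $(X_k,Y)$ as $(f(U),g(V))$. If $\theta=0$, then $\rho_k=\mathrm E(\omega_k)=0$ by independence, so let $\theta\ne0$.

The pair $(U,V)$ has the same Kendall $\tau$ as $(X_k,Y)$, and it satisfies (2.2) with $\pi^*=1$. Since $(\mathrm E|U|)^2=2/\pi$, Lemma 1 gives $|\mathrm E(\omega_k)|\ge|\theta|/(24\pi)>0$.

Let $m=\lfloor\theta^{-2}\rfloor\ge\theta^{-2}/2$, let $U_0,U_1,\dots$ be independent standard normals, and put

$$
V^*=\theta(U_1+\dots+U_m)+\sqrt{1-m\theta^2}\,U_0.
$$

For $1\le i\le m$, the pair $(U_i,V^*)$ is distributed as $(U,V)$. The variables $f(U_1),\dots,f(U_m)$ are orthonormal, so (A.3) with $G=g(V^*)$ gives $m\rho_k^2\le1$. Thus $|\rho_k|\le\sqrt2\,|\theta|$, and (ii) follows because $24\sqrt2\,\pi<108$.

For (i), it remains to check that $\rho_k\ne0$. Put $V_i=\theta U_i+\sqrt{1-\theta^2}\,U_0$ for $i=1,2$. The product $\{f(U_1)-f(U_2)\}\{g(V_1)-g(V_2)\}$ has the sign of $\theta$ almost surely. Its mean is $2\rho_k$, because the cross terms vanish by independence. ∎

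**Proof of Theorem 2.** Fix $k$. Let $\xi_{ij}=1$ if $(X_{ik}-X_{jk})(Y_i-Y_j)>0$, and $\xi_{ij}=-1$ otherwise. Then $4\omega_k$ is the average of $\xi_{ij}$ over all pairs. Equivalently, with $m=\lfloor n/2\rfloor\ge n/4$, it is the average over all permutations $s$ of $\{1,\dots,n\}$ of

$$
\frac1m\sum_{l=1}^m\xi_{s(2l-1),s(2l)},
$$

and each of these sums has independent terms.

The second derivative of $\log\mathrm Ee^{\lambda\xi_{12}}$ is the variance of a variable with values $\pm1$, so it is at most one. Hence $\mathrm Ee^{\lambda(\xi_{12}-\mathrm E\xi_{12})}\le e^{\lambda^2/2}$, and Jensen's inequality gives $\mathrm Ee^{4m\lambda\{\omega_k-\mathrm E(\omega_k)\}}\le e^{m\lambda^2/2}$. Markov's inequality with $\lambda=\pm4t$ yields

$$
\mathbb P(|\omega_k-\mathrm E(\omega_k)|\ge t)\le2e^{-8mt^2}\le2e^{-2nt^2},\qquad t>0. \tag{A.4}
$$

Take $t=c_3n^{-\kappa}$. By the union bound and $p\ge2$, the probability in (3.1) is at most

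$$
\min\{1,2pe^{-2nt^2}\}\le\sqrt{2p}\,e^{-nt^2}\le p\,e^{-nt^2}.
$$

This proves (3.1). If $k\in\mathcal M_*$ is not selected, then $|\omega_k|\le c_2n^{-\kappa}/2$, whereas $|\mathrm E(\omega_k)|>c_2n^{-\kappa}$ by Theorem 1 or Proposition 1. Applying (A.4) with $t=c_2n^{-\kappa}/2$ and summing over $k\in\mathcal M_*$ proves (3.2). ∎

**Proof of Theorem 3.** We have $\mathrm E(\omega_k)=0$ for $k\notin\mathcal M_*$. So (3.1) with $c_3=c_5$ shows that $\widehat{\mathcal M}_{\gamma_n}\subset\mathcal M_*$ with at least the stated probability. By (A.3),

$$
|\mathcal M_*|\,c_1^2n^{-2\kappa}\le\sum_{k=1}^p\rho_k^2\le\lambda_{\max}(\Sigma).\qquad ∎
$$

**Remark 4.** The following by-product is not needed above. Remark 1 of LPZZ treats a residual $\epsilon=Y-\rho X$ that is independent of $X$ and has a bounded number of modes. The restriction on modes can be removed. For $t>0$, put $u_i=\mathbb P\{it\le\epsilon<(i+1)t\}$. A standard counting of cells [compare Alon and Yuster (1995)] gives, for $Z=\epsilon-\epsilon'$,

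$$
\mathbb P\{jt\le Z<(j+1)t\}\le\sum_{i\in\mathbb Z}u_i(u_{i+j}+u_{i+j+1})\le2\sum_{i\in\mathbb Z}u_i^2\le2\,\mathbb P(|Z|<t).
$$

Take $t=r|D|$ and let $\nu$ be the whole distribution of $(D,Z)$. Since $Z$ is symmetric and independent of $D$, each set in (A.1) has mass at most $4|\tau|$. The calculation (A.2) then gives $|\tau|\ge(\mathrm E|X|)^2|\rho|/48$.
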